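# Scalable Exact Output Synchronization of Discrete-Time Multi-Agent Systems With Bounded Inputs and Disturbances of Known Frequencies: The Optimal Order of the Internal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which disturbances of known frequencies a network with bounded inputs can overcome. The agents are discrete-time, linear, stabilizable and at most weakly unstable, and they measure only relative outputs. They may be heterogeneous if they share a list of unit-circle modes and a bound on their Jordan blocks. We design a nonlinear scale-free collaborative protocol for fixed strongly connected graphs. It achieves global exact output synchronization whenever a fully informed centralized controller can do so with less than a fraction $1/(1+\varepsilon)$ of the actuator range. In general, the internal model must contain frequencies that are absent from the disturbances. For $r\ge1$ rationally independent frequencies, the least order of a linear internal model with this guarantee is $\Theta(\varepsilon^{-r/2})$. Two sharper results hold for identical single-input single-output agents without unit-circle zeros. For one non-periodic sinusoid, the best linear internal model of even order $\nu$ loses exactly the factor $\sec\frac{\pi}{2\nu+2}$ in the worst case. For stable agents and bounded disturbances, a finite-order continuous semialgebraic protocol with bounded states can avoid all loss if and only if the disturbances are periodic.

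## 1 Introduction

Synchronization of multi-agent systems (MAS) is a basic task in vehicle formations, sensor networks and power systems. A protocol tuned to one network may fail when agents or links are added. Scale-free design avoids this by using neither the graph nor the number of agents [1].

For general disturbances, scale-free protocols provide approximate synchronization; see [1] and the recent adaptive design [2]. When the frequencies are known, Liu, Zhang, Saberi and Stoorvogel [3] obtain exact output synchronization. They treat homogeneous non-introspective agents and heterogeneous introspective agents, assuming right-invertibility and conditions on the zeros. Following the internal model principle [4], each agent carries a copy of its exosystem. The inputs are unconstrained, so the size of the disturbances plays no role.

With bounded actuators, size becomes the main issue. For a single plant it is addressed in [5]. For networks, the designs in [6, 7, 8] agree on an admissible trajectory within a class fixed beforehand, given by an exosystem or a period. Synchronization, however, does not prescribe the common trajectory. By moving together in a suitable way, agents can synchronize under disturbances that none of them could cancel alone.

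In this paper, we compare scalable protocols with the best of *all* input sequences. For each finite set $\Lambda$ of frequencies containing those of the disturbances, Theorem 1 gives a scale-free protocol for strongly connected graphs. It succeeds globally whenever some synchronized steady state has its inputs strictly within the limits and their spectrum in $\Lambda$. The agents may be both heterogeneous and non-introspective, given shared data on their unit-circle modes. They must be stabilizable and at most weakly unstable, but no invertibility or zero condition is needed. Theorem 2 computes the worst-case cost of the restriction to $\Lambda$ and constructs small sets with small cost. For identical single-input single-output agents without unit-circle zeros, Theorem 3 gives matching lower bounds and the exact optimum for one non-periodic sinusoid. When these agents are stable, Theorem 4 shows that continuous semialgebraic protocols with bounded states remove the cost only for periodic disturbances.

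Additional harmonics have been used before. Valmorbida and Galeani [9] enlarge the regulation region of a saturated over-actuated plant through polynomial steady states. Harmonic injection raises the voltage of a balanced $n$-phase inverter by the factor $\sec\frac{\pi}{2n}$ for odd $n$ [10, 11]. Here the harmonics must serve any number of agents with unknown amplitudes and phases, and we determine how many are needed. Our protocol uses the exchange of model copies from [1, 3], a smooth variant of projected consensus [12], and bounded stabilization [13].

### Notations

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for an inner-product norm, and $\|v\|_\infty=\sup_{k\ge0}|v(k)|$. The relation $a(k)\simeq b(k)$ means that $a(k)-b(k)$ decays exponentially.

A *frequency set* is a finite subset $\Lambda$ of the unit circle that is closed under conjugation. The real sequences $v(k)=\sum_{\lambda\in\Lambda}\hat v(\lambda)\lambda^k$ form a space $\mathcal T_\Lambda$ of dimension $|\Lambda|$. A vector sequence belongs to such a space if its entries do. These trigonometric polynomials are recurrent, so $\|v\|_\infty=\limsup_k|v(k)|$. The time average of $|v(k)|$ is denoted by $\|v\|_1$.

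The multiplicative group generated by a frequency set $\Sigma$ is the product of the $P$-th roots of unity, for some $P$, and a free abelian group of rank $r$. We call $r$ the *rank* of $\Sigma$. It counts the frequencies that are rationally independent modulo $2\pi$. All signals in $\mathcal T_\Sigma$ are periodic exactly when $r=0$.

A weighted directed graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$.

**Definition 1.** $\mathbb G^N_{\rm sc}$ is the set of strongly connected weighted directed graphs with $N$ nodes.

## 2 Scalable output synchronization of heterogeneous MAS with bounded inputs

### 2.1 Problem formulation

For $i=1,\dots,N$, consider the agents

$$
\begin{aligned}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k)+E_i\omega_i(k),\qquad \omega_i(k+1)=S_i\omega_i(k),\\
y_i(k)&=C_ix_i(k)+G_i\omega_i(k),
\end{aligned}\tag{1}
$$

whose outputs have a common dimension. An input is *admissible* if $\|u_i\|_\infty\le1$.

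As in [3], let $\bar d_{\rm in}(i)\ge\sum_ja_{ij}$. Put $d_{ij}=a_{ij}/(1+\bar d_{\rm in}(i))$ for $j\ne i$, and $d_{ii}=1-\sum_{j\ne i}d_{ij}>0$. Write $D=[d_{ij}]$ and $\bar L=I-D=[\bar\ell_{ij}]$. Agent $i$ receives only

$$
\zeta_i=\sum_jd_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_jd_{ij}(\eta_i-\eta_j),\tag{2}
$$

where $\eta_j$ is produced by the protocol of agent $j$. A protocol is a finite-dimensional time-invariant system

$$
z_i(k+1)=F_i(z_i,\zeta_i,\hat\zeta_i),\qquad u_i=U_i(z_i,\zeta_i,\hat\zeta_i),\qquad \eta_i=\Theta_i(z_i),\tag{3}
$$

with $|U_i|\le1$. Output synchronization means

$$
\lim_{k\to\infty}\big(y_i(k)-y_j(k)\big)=0\quad\text{for all }i,j.\tag{4}
$$

**Assumption 1.**

- A1.1 The eigenvalues of $A_i$ lie in the closed unit disc.
- A1.2 The eigenvalues of every $S_i$ lie in a known nonempty frequency set $\Sigma$.
- A1.3 $(A_i,B_i)$ is stabilizable.
- A1.4 A known frequency set $\Omega_0$ contains the unit-circle eigenvalues of every $A_i$. A known integer $h_0\ge1$ bounds the sizes of the unit-circle Jordan blocks of every $A_i$ and $S_i$.

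Conditions A1.1 and A1.3 characterize global stabilizability by bounded inputs [13]. For identical agents, the data in A1.4 are read from the model.

**Definition 2.** Fix the agents and the disturbances. The *centralized level* $\rho^*$ is the infimum of $\max_i\|u_i\|_\infty$ over all input sequences and all initial states $x_i(0)$ for which (4) holds. For a frequency set $\Lambda\supseteq\Sigma$, the level $\rho_\Lambda$ is the same infimum restricted to $u_i\in\mathcal T_\Lambda$. An empty infimum is $+\infty$.

If $\rho^*>1$, no controller achieves (4) with admissible inputs, even if it knows the disturbances and may choose the initial states. A linear generator of $\mathcal T_\Lambda$ has order $|\Lambda|$ per input channel, so we call $|\Lambda|$ the *order of the internal model*. The classical choice is $\Lambda=\Sigma$.

**Problem 1.** Given $\Lambda\supseteq\Sigma$, design (3) from $(C_i,A_i,B_i)$ and $(\Lambda,\Omega_0,h_0)$ alone. It must achieve (4) for every $N$, every graph in $\mathbb G^N_{\rm sc}$, all initial states of agents and protocols, and all disturbances with $\rho_\Lambda<1$.

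### 2.2 Protocol design in heterogeneous MAS

The design has four steps. Steps 1 and 2 parametrize the admissible steady states of one agent. Step 3 provides a bounded tracking feedback. Step 4 connects the agents.

**Step 1: Constructing the space of steady states**

Put $\Omega=\Omega_0\cup\Lambda$ and $h=2h_0$. Let $\mathcal E$ be the space of real sequences $\sum_{\lambda\in\Omega}\lambda^kq_\lambda(k)$, where each $q_\lambda$ is a polynomial of degree less than $h$. Give it the Euclidean norm of the coefficients.

Every solution of (1) with $u_i\in\mathcal T_\Lambda$ is the sum of a solution in $\mathcal E$, its *steady-state part*, and an exponentially decaying sequence. This is the only property required of $\Omega$ and $h$. An element of $\mathcal E$ that tends to zero is zero.

Define commuting operators on $\mathcal E$ by

$$
R:\ q_\lambda\mapsto\lambda q_\lambda,\qquad J(t):\ q_\lambda(\cdot)\mapsto q_\lambda(\cdot+t),\quad t\in\mathbb R .
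$$

The operator $R$ is an isometry. The group $J(t)$ is polynomial in $t$ and acts as the identity on $\mathcal T_\Lambda$. The forward shift is $\sigma=RJ(1)$. Evaluation at time zero is denoted by $\operatorname{ev}$.

Let $\mathcal Y$ be the space of output-valued sequences in $\mathcal E$, and define

$$
\mathcal W_i=\{(x,u):x\in\mathcal E,\ u\in\mathcal T_\Lambda,\ \sigma x=A_ix+B_iu\},\qquad
\mathcal C_i=\{(x,u)\in\mathcal W_i:\|u\|_\infty<1\}.
$$

Let $H_i:\mathcal W_i\to\mathcal Y$ be given by $H_i(x,u)=C_ix$. We use the norm $\|(x,u)\|^2=\|x\|^2+\|u\|^2+\|C_ix\|^2$, so that $\|H_i\|\le1$. The set $\mathcal C_i$ is open and convex. It is preserved by $\sigma^{\pm1}$ and $J(t)$, hence by $R^{\pm1}$. These operators commute with $H_i$, and the isometry $R$ also commutes with the adjoint $H_i^*$.

**Step 2: Designing a map into the admissible steady states**

Choose a smooth function $\psi_i:\mathcal W_i\to\mathbb R$, with gradient $Q_i$, such that:

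- (a) $0<\nabla^2\psi_i\le I$;
- (b) $Q_i(p)\in\mathcal C_i$ and $Q_i(Rp)=RQ_i(p)$ for all $p$;
- (c) for each $w\in\mathcal C_i$, $\psi_i(p)-\langle p,w\rangle\to\infty$ as $\|p\|\to\infty$.

One choice, related to the entropic barrier [14], is

$$
\psi_i(p)=\log\int_{\mathcal C_i}\exp\big(\langle p,w\rangle-\tfrac12\|w\|^2\big)\,dw.\tag{5}
$$

Its gradient and Hessian are the mean and covariance of a Gaussian vector conditioned on $\mathcal C_i$. Together with the $R$-invariance of $\mathcal C_i$, this gives (b) and $\nabla^2\psi_i>0$. A convolution of log-concave functions is log-concave [15], so $\psi_i(p)-\frac12\|p\|^2$ is concave. This gives (a). For (c), take a small $\epsilon>0$ and restrict the integral to the ball of radius $\epsilon/2$ about $w+\epsilon p/\|p\|$.

**Step 3: Designing a bounded tracking feedback**

Choose $g_i$ as in the following version of the result of [13]. It is proved in Appendix A.

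**Lemma 1.** *Under A1.1 and A1.3 there is a continuous $g_i$, with $|g_i|\le1$ and $g_i(0)=0$, such that every sequence satisfying $e(k+1)\simeq A_ie(k)+B_ig_i(e(k))$ tends to zero.*

**Step 4: Obtaining the overall protocol**

The pair $(\operatorname{ev},\sigma)$ on $\mathcal Y$ is observable. Choose $L_o$ such that $\sigma-L_o\operatorname{ev}$ is Schur stable. The protocol state consists of a model copy $\chi_i$, an observer state $b_i\in\mathcal Y$, a counter $\tau_i\in\mathbb R$, and $p_i\in\mathcal W_i$. Agent $i$ sends

$$
\eta_i=\big(C_i\chi_i,\ \tau_i,\ H_iQ_i(p_i)\big),
$$

and $\hat\zeta_i=(\hat\zeta_i^1,\hat\zeta_i^2,\hat\zeta_i^3)$ is partitioned accordingly.

Let $(x_i^r,u_i^r)=\operatorname{ev}J(\tau_i)Q_i(p_i)$. Let $\mu_i=1-\|u\|_\infty>0$, where $u$ is the input component of $Q_i(p_i)$. The protocol is

$$
\begin{aligned}
\chi_i(k+1)&=A_i\chi_i+B_iu_i,\\
b_i(k+1)&=\sigma b_i+L_o\big(\zeta_i-\hat\zeta_i^1-\operatorname{ev}b_i\big),\\
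\tau_i(k+1)&=\tau_i+1-\hat\zeta_i^2,\\
p_i(k+1)&=R\big[p_i-H_i^*\big(\hat\zeta_i^3+J(-\tau_i)b_i\big)\big],\\
u_i&=u_i^r+\mu_i\,g_i\big((\chi_i-x_i^r)/\mu_i\big).
\end{aligned}\tag{6}
$$

Since $|u_i^r|\le1-\mu_i$, the input is always admissible. For fixed agent data, the order of (6) grows linearly with $|\Lambda|$.

The analysis uses two further lemmas, proved in Appendices B and C.

**Lemma 2.** *Let the graph be strongly connected and let $f_i\in\mathcal Y$. Suppose that $H_iw_i^\circ+f_i$ is independent of $i$ for some $w_i^\circ\in\mathcal C_i$. If*

$$
p_i(k+1)\simeq p_i(k)-H_i^*\sum_j\bar\ell_{ij}\big(H_jQ_j(p_j(k))+f_j\big),\tag{7}
$$

*then $p_i(k)\simeq p_i^*$ for constants $p_i^*$, and $H_iQ_i(p_i^*)+f_i$ is independent of $i$.*

**Lemma 3.** *Let A1.2 hold, let $\Lambda\supseteq\Sigma$, and let the scalar $K\in\mathcal T_\Lambda$ satisfy $\hat K=1$ on $\Sigma$. There is a linear map $\mathcal F$ from bounded sequences to $\mathcal T_\Lambda$ with the following properties.*

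1. *It annihilates sequences tending to zero, multiplies $\lambda^k$ by $\hat K(\bar\lambda)$ for $\lambda\in\Lambda$, and satisfies $\|\mathcal Fv\|_\infty\le\|K\|_1\|v\|_\infty$.*
2. *If bounded inputs $u_i$ achieve (4) from some initial states, then the inputs $\mathcal Fu_i$ achieve (4) from some initial states, under the same disturbances.*

**Theorem 1.** *Consider the MAS (1), (2) under Assumption 1, and let $\Lambda\supseteq\Sigma$ be a frequency set.*

1. *Protocol (6) solves Problem 1. When $\rho_\Lambda<1$, each input approaches an element of $\mathcal T_\Lambda$.*
2. *When $\rho_\Lambda>1$, no admissible inputs that approach elements of $\mathcal T_\Lambda$ achieve (4).*

*Proof of Theorem 1.* The difference $x_i-\chi_i$ solves (1) with zero input. Let $\tilde x_i$ be its steady-state part, and put $f_i=C_i\tilde x_i+G_i\omega_i\in\mathcal Y$. Then

$$
y_i(k)\simeq C_i\chi_i(k)+f_i(k).\tag{8}
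$$

Hence $\zeta_i-\hat\zeta_i^1\simeq\sum_j\bar\ell_{ij}f_j(k)$, and the observer gives $b_i(k)\simeq\sigma^k\sum_j\bar\ell_{ij}f_j$. The matrix $D$ is primitive and $\tau(k)=D^k\tau(0)+k\mathbf 1$. Therefore $\tau_i(k)\simeq k+\tau^*$ for a common constant $\tau^*$.

Put $\tilde p_i(k)=R^{-k}p_i(k)$. Since $J$ is polynomial,

$$
R^{-k}J(-\tau_i(k))b_i(k)\simeq\sum_j\bar\ell_{ij}J(-\tau^*)f_j .
$$

Thus $\tilde p_i$ satisfies (7) with $f_j$ replaced by $J(-\tau^*)f_j$.

Since $\rho_\Lambda<1$, some inputs $u_i^\circ\in\mathcal T_\Lambda$ with $\|u_i^\circ\|_\infty<1$ achieve (4). Let $x_i^\circ$ be the steady-state parts of the corresponding states. Then $w_i^\circ=(x_i^\circ-\tilde x_i,u_i^\circ)$ belongs to $\mathcal C_i$, and $H_iw_i^\circ+f_i=C_ix_i^\circ+G_i\omega_i$ is independent of $i$. Lemma 2 therefore applies, with the points $J(-\tau^*)w_i^\circ$.

We obtain $\tilde p_i(k)\simeq p_i^*$. Moreover, for $(x_i^*,u_i^*)=J(\tau^*)Q_i(p_i^*)\in\mathcal C_i$, the sequence $y^*=C_ix_i^*+f_i$ is independent of $i$.

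By (b), $J(\tau_i)Q_i(p_i)=J(\tau_i)R^kQ_i(\tilde p_i)\simeq\sigma^k(x_i^*,u_i^*)$. Hence

$$
x_i^r(k)\simeq x_i^*(k),\qquad u_i^r(k)\simeq u_i^*(k),\qquad \mu_i(k)\simeq1-\|u_i^*\|_\infty>0 .
$$

The error $e_i=(\chi_i-x_i^r)/\mu_i$ consequently satisfies

$$
\mu_i(k+1)e_i(k+1)\simeq\mu_i(k)\big[A_ie_i(k)+B_ig_i(e_i(k))\big].
$$

By A1.1 and the input bound, $e_i$ grows at most polynomially. We may therefore replace $\mu_i(k)/\mu_i(k+1)$ by $1$, and Lemma 1 gives $e_i\to0$. Thus $u_i-u_i^*\to0$, and (8) gives $y_i-y^*\to0$. This proves part 1.

For part 2, suppose that admissible inputs achieve (4) and $u_i-\bar u_i\to0$ with $\bar u_i\in\mathcal T_\Lambda$. By recurrence, $\|\bar u_i\|_\infty\le1$. Lemma 3 with $K(k)=\sum_{\lambda\in\Lambda}\lambda^k$ gives $\mathcal Fu_i=\bar u_i$, and hence $\rho_\Lambda\le1$. ∎

**Remark 1.** The counter is unbounded, and $\chi_i$ and $b_i$ may grow polynomially. If every $A_i$ is Schur stable and every $S_i$ is diagonalizable, one can take $\Omega=\Lambda$, $h=1$ and $g_i=0$. Then $J=I$, the counter can be removed, and all states are bounded when $\rho_\Lambda<1$.

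### 2.3 Choice of the internal model

It remains to compare $\rho_\Lambda$ with $\rho^*$. Define

$$
\kappa(\Lambda)=\min\{\|K\|_1:\ K\in\mathcal T_\Lambda,\ \hat K=1\text{ on }\Sigma\}.
$$

This number depends only on $\Sigma$ and $\Lambda$. Such kernels are classical in harmonic analysis [16, Section 2.6].

**Theorem 2.** *Let $\Sigma$ have rank $r$, and let $\Lambda\supseteq\Sigma$ be a frequency set.*

1. *Every MAS satisfying Assumption 1 has $\rho^*\le\rho_\Lambda\le\kappa(\Lambda)\rho^*$.*
2. *The factor $\kappa(\Lambda)$ cannot be reduced, even for pairs of Schur stable single-input single-output agents.*
3. *If $r=0$, some $\Lambda$ has $\kappa(\Lambda)=1$. If $r\ge1$ and $0<\varepsilon\le1$, some $\Lambda$ has $\kappa(\Lambda)\le1+\varepsilon$ and $|\Lambda|\le C_\Sigma\,\varepsilon^{-r/2}$.*

*With the sets in part 3, protocol (6) achieves (4) globally on every strongly connected graph whenever $\rho^*<1$ (for $r=0$) or $\rho^*<1/(1+\varepsilon)$ (for $r\ge1$).*

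*Proof of Theorem 2.* Part 1 is Lemma 3 applied to a minimizing $K$.

For part 2, let $\langle K,v\rangle$ be the time average of $Kv$. The number $\kappa=\kappa(\Lambda)$ is the $\|\cdot\|_1$-distance from $K_\Sigma(k)=\sum_{\lambda\in\Sigma}\lambda^k$ to $\mathcal T_{\Lambda\setminus\Sigma}$. By finite-dimensional duality, there is $\delta\in\mathcal T_\Sigma$ with

$$
\delta(0)=\langle K_\Sigma,\delta\rangle=\kappa,\qquad \langle K,\delta\rangle\le\|K\|_1\quad\text{for all }K\in\mathcal T_\Lambda .
$$

Let $\mathcal B$ consist of the orthogonal projections onto $\mathcal T_\Lambda$ of all trigonometric polynomials $v$ with $\|v\|_\infty\le1$. It is convex, and its support function is at most $\|K\|_1$. Equality follows by taking $v=q(K)$, where $q$ is a polynomial with $|q(x)|\le1$ and $xq(x)\ge|x|-\epsilon$ on the range of $K$. So $\delta$ lies in the closure of $\mathcal B$, and $0$ lies in its interior. For each $\beta\in(0,1)$, therefore, $\beta\delta$ is the projection of some such $v$.

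Let agent 1 be $y_1(k+1)=u_1(k)-\beta\delta(k)$. Let agent 2 be undisturbed, with transfer function

$$
b\,z^{-|\Lambda|-1}\prod_{\lambda\in\Lambda}(z-\lambda).
$$

For $u_1=v$, the steady-state output of agent 1 has no frequency in $\Lambda$. Agent 2 reproduces it with an input of size $O(1/b)$, so $\rho^*\le1$ for large $b$. If instead both inputs lie in $\mathcal T_\Lambda$, then $y_2$ is eventually zero, and (4) forces $u_1=\beta\delta$. Hence $\rho_\Lambda\ge\beta\kappa$. Letting $\beta\to1$ proves part 2.

For part 3 with $r=0$, let $\Lambda$ be the $P$-th roots of unity. The kernel $\sum_{\lambda\in\Lambda}\lambda^k$ is nonnegative and has mean $1$.

For $r\ge1$, write each element of the group generated by $\Sigma$ uniquely as $\lambda=\varsigma\lambda_1^{l_1}\cdots\lambda_r^{l_r}$ with $\varsigma^P=1$. For an integer $M\ge1$, let $a(\lambda)$ be proportional to $\prod_s\max(M-|l_s|,0)$, with unit $\ell_2$ norm. Since $\sum_{|l|<M}(M-|l|)^2\ge2M^3/3$, we have $\|a-a(\lambda_s\,\cdot)\|^2\le3/M^2$. Also $a$ is invariant under multiplication by $\varsigma$.

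The kernel $K_0(k)=|\sum_\lambda a(\lambda)\lambda^k|^2$ is nonnegative with mean $1$. By the triangle inequality,

$$
1-\hat K_0(\lambda)=\tfrac12\|a-a(\lambda\,\cdot)\|^2\le\frac{3}{2M^2}\Big(\sum_s|l_s|\Big)^2 .
$$

Put $K(k)=K_0(k)+\sum_{\lambda\in\Sigma}(1-\hat K_0(\lambda))\lambda^k$. Then $\hat K=1$ on $\Sigma$ and $\|K\|_1\le1+C/M^2$, where $C$ depends only on $\Sigma$. The kernel has at most $P(4M)^r+|\Sigma|$ frequencies. Taking $M=\lceil\sqrt{C/\varepsilon}\,\rceil$ proves part 3. The last assertion follows from Theorem 1. ∎

## 3 Limits of scalable output synchronization in homogeneous MAS

### 3.1 Problem formulation

The agents in Theorem 2(2) were adapted to $\Lambda$. We now fix one agent model and show that additional frequencies are still needed.

**Assumption 2.**

- A2.1 All agents have the same model $(C,A,B,E,G,S)$, with one input and one output, and Assumption 1 holds.
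- A2.2 $S$ is diagonalizable, with spectrum $\Sigma$.
- A2.3 The polynomial $n_0(z)=C\operatorname{adj}(zI-A)B$ has no zeros on the unit circle.
- A2.4 $(\Gamma,S)$ is observable, where $\Pi S=A\Pi+B\Gamma+E$ and $C\Pi+G=0$.

These regulator equations have a unique solution by A2.3. The signal $\delta_i=\Gamma\omega_i$ is the input that agent $i$ would need to cancel its own disturbance. By A2.2 and A2.4, it ranges over all of $\mathcal T_\Sigma$.

**Lemma 4.** *Under Assumption 2, bounded inputs that achieve (4) satisfy*

$$
(u_i-\delta_i)-(u_j-\delta_j)\to0 .\tag{9}
$$

*Moreover,*

$$
\rho^*=\tfrac12\max_{i,j}\|\delta_i-\delta_j\|_\infty,\qquad
\rho_\Lambda=\min_{c\in\mathcal T_\Lambda}\max_i\|\delta_i-c\|_\infty .\tag{10}
$$

*Proof.* The variable $\bar x_i=x_i-\Pi\omega_i$ obeys $\bar x_i(k+1)=A\bar x_i+B(u_i-\delta_i)$ and $y_i=C\bar x_i$. The bounded sequence $v$ on the left of (9) therefore satisfies

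$$
n_0(\sigma)v=\det(\sigma I-A)(y_i-y_j)\to0 .
$$

By A2.3, $1/n_0$ has an absolutely summable Laurent series on the unit circle. Extending $v$ by zero to negative times and convolving gives $v\to0$.

Relation (9) and recurrence give both lower bounds in (10). Conversely, the inputs $u_i=\delta_i-c$ achieve (4) from $\bar x_i(0)=0$, for any sequence $c$. For $\rho^*$, take $c(k)$ to be the midpoint of $\min_i\delta_i(k)$ and $\max_i\delta_i(k)$. ∎

**Problem 2.** Let $\gamma(\Lambda)$ be the supremum of $\rho_\Lambda/\rho^*$ over all $N$ and all disturbances with $\rho^*>0$. Find the least loss $\gamma(\Lambda)$ for a given order $|\Lambda|$, and decide whether a nonlinear internal model can remove it.

**Remark 2.** Strong connectivity cannot be dropped from Theorem 1. Without it, some nonempty proper group of agents receives no information from the rest. Give this group $\delta_i=0$. Give all other agents $\delta$ in one experiment and $-\delta$ in another, where $1<\|\delta\|_\infty<2$. Both experiments have $\rho_\Sigma<1$, and the first group applies the same inputs in both. By (9), success in both would make the two inputs of another agent differ asymptotically by $2\delta$, which is impossible.

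### 3.2 Optimal order of a linear internal model

The next lemma is proved in Appendix D by the method of Favard and Krein [17]. Its case $\nu=2$ is Jung's theorem in the plane.

**Lemma 5.** *Let $\nu\ge2$ be even, and let $\{a_1,\dots,a_N\}\subset\mathbb R^2$ have Euclidean diameter $2$. There is a trigonometric polynomial $c(\phi)$, with harmonics $1,3,\dots,\nu-1$ only, such that*

$$
|\langle a_i,(\cos\phi,\sin\phi)\rangle-c(\phi)|\le\sec\frac{\pi}{2\nu+2}\quad\text{for all }i,\phi .
$$

**Theorem 3.** *Let Assumption 2 hold.*

1. *If $\Sigma$ has rank $r\ge1$, there is $c_\Sigma>0$ such that $\gamma(\Lambda)\ge1+c_\Sigma|\Lambda|^{-2/r}$ for every frequency set $\Lambda\supseteq\Sigma$. The least order with $\gamma(\Lambda)\le1+\varepsilon$ is therefore $\Theta(\varepsilon^{-r/2})$ as $\varepsilon\to0$. The same holds for $\kappa(\Lambda)$.*
2. *If $\Sigma=\{e^{\pm\mathrm i\theta}\}$ with $\theta/\pi$ irrational, and $\nu\ge2$ is even, then*

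$$
\min_{\Lambda\supseteq\Sigma,\ |\Lambda|=\nu}\gamma(\Lambda)=\sec\frac{\pi}{2\nu+2}.
$$

*The minimum is attained by $\Lambda=\{e^{\pm\mathrm i\theta},e^{\pm3\mathrm i\theta},\dots,e^{\pm(\nu-1)\mathrm i\theta}\}$.*

*Proof of Theorem 3.* Let $\nu=|\Lambda|$ and $\Delta(k)=|\Sigma|^{-1}\sum_{\lambda\in\Sigma}\lambda^k$. Suppose that times $k_0,\dots,k_\nu$ satisfy $|\Delta(k_i-k_j)|\le\alpha<1$ for $i\ne j$.

Since $\dim\mathcal T_\Lambda=\nu$, there are real numbers $m_j$ with $\sum_j|m_j|=1$ and $\sum_jm_jc(k_j)=0$ for all $c\in\mathcal T_\Lambda$. Choose signs $s_j$ with $s_jm_j=|m_j|$. Take $\nu+1$ agents with

$$
\delta_j(k)=s_j\Delta(k-k_j).
$$

For every $c\in\mathcal T_\Lambda$ we have $\sum_jm_j(\delta_j-c)(k_j)=1$, so $\rho_\Lambda\ge1$. By the Cauchy–Schwarz inequality, for $i\ne j$,

$$
\|\delta_i-\delta_j\|_\infty^2\le\frac1{|\Sigma|}\sum_{\lambda\in\Sigma}\big|s_i\lambda^{-k_i}-s_j\lambda^{-k_j}\big|^2\le2+2\alpha .
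$$

Hence $\gamma(\Lambda)\ge\sqrt{2/(1+\alpha)}$.

To choose the times, take multiplicatively independent $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_r}\in\Sigma$, and put $M=\lceil(\nu+1)^{1/r}\rceil$. By Kronecker's theorem, the points $k(\theta_1,\dots,\theta_r)$ are dense modulo $2\pi$. Let the times approximate $\nu+1$ distinct points of the grid $\{0,\pi/M,\dots,(M-1)\pi/M\}^r$.

Two grid points differ in some coordinate by an angle whose cosine has modulus at most $\cos(\pi/M)$. So $\alpha$ can be taken arbitrarily close to $1-\frac2{|\Sigma|}(1-\cos\frac\pi M)$, and

$$
\gamma(\Lambda)\ge\Big(1-\frac2{|\Sigma|}\sin^2\frac\pi{2M}\Big)^{-1/2}.\tag{11}
$$

This gives the lower bound in part 1. The matching upper bound follows from $\gamma\le\kappa$ and Theorem 2(3).

In part 2 we have $|\Sigma|=2$ and $M=\nu+1$, so the right side of (11) is $\sec\frac\pi{2\nu+2}$. For the reverse inequality, write $\delta_i(k)=\langle a_i,(\cos k\theta,\sin k\theta)\rangle$. By (10) and density, the points $a_i$ have diameter $2\rho^*$. After scaling, Lemma 5 supplies the required sequence $c(k\theta)$ in (10). ∎

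### 3.3 Nonlinear internal models

A nonlinear protocol of finite order can generate infinitely many harmonics, so Theorem 3 does not cover it. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Polynomial and rational laws, saturations and projections onto polytopes are examples.

**Theorem 4.** *Let Assumption 2 hold, with $A$ Schur stable. The following are equivalent.*

1. *Some protocol (3), common to all agents and given by continuous semialgebraic maps, achieves (4) with bounded protocol states for every $N$, every graph in $\mathbb G^N_{\rm sc}$, all initial states, and all disturbances with $\rho^*<1$. The bound on the states may depend on all these data.*
2. *Every eigenvalue of $S$ is a root of unity.*

*If condition 2 fails, every continuous semialgebraic protocol of order $n_c$ violates condition 1 already on the directed ring with unit weights and $3\cdot4^{n_c+1}$ agents.*

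*Proof of Theorem 4.* Suppose that condition 2 holds. Let $\Lambda$ be the $P$-th roots of unity, so that $\rho_\Lambda=\rho^*$. Use (6) as simplified in Remark 1. In place of (5), let $\psi_i$ be the convex conjugate of

$$
\varphi(w)=\tfrac12\|w\|^2-\sum_{k=0}^{P-1}\log\big(1-u(k)^2\big),\qquad w=(x,u)\in\mathcal C_i .
$$

The function $\varphi$ is $R$-invariant, has Hessian at least $I$, and tends to infinity at the boundary of $\mathcal C_i$. Hence $\nabla\varphi$ is a rational diffeomorphism onto $\mathcal W_i$, and (a)–(c) hold. Its inverse $Q_i$ is smooth and semialgebraic. Theorem 1 gives condition 1.

Now let $e^{\mathrm i\theta}\in\Sigma$ with $\theta/\pi$ irrational. Put $T=2^{2n_c+2}$. Suppose that a protocol of order $n_c$ succeeds on the ring of $3T$ agents in which agent $i$ listens to agent $i-1$.

*Forcing the common input.* Let agents $1,\dots,T$ be undisturbed. For $v=(v_0,\dots,v_{T-1})$ and $\beta\in(0,1)$, give the other $2T$ agents the signals

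$$
\delta_t^\pm(k)=\beta(\pm1-v_t)\cos((k-t)\theta),\qquad t=0,\dots,T-1 .
$$

Two signals with the same $t$ are at distance $2\beta$. Signals with indices $t\ne s$ are at distance at most

$$
\beta\Big(\sqrt{2+2|\cos((t-s)\theta)|}+2|v|\Big),
$$

and each signal has norm at most $\beta(1+|v|)$. Thus $\rho^*=\beta<1$ for all $v$ in a small cube $\mathcal V$ about zero, which does not depend on $\beta$.

By boundedness, there are times $k_l\to\infty$ along which $e^{\mathrm ik_l\theta}\to1$ and each $z_i(k_l)$ converges to some $\bar z_i$. Since $\zeta_i\to0$ and the protocol is continuous,

$$
u_i(k_l+t)\to\Phi_{i,t}(\bar z_{i-t-1},\dots,\bar z_i).
$$

Here $\Phi_{i,t}$ is the semialgebraic map obtained by iterating (3) with $\zeta=0$. By (9), this limit equals $c_t+\delta_i(t)$, with $c_t$ independent of $i$. The input bounds of the two agents with signals $\delta_t^\pm$ give

$$
|c_t-\beta v_t|\le1-\beta .\tag{12}
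$$

Let $\mathcal Z$ be the set of $c\in\mathbb R^T$ for which there exist $\bar z_1,\dots,\bar z_T$ with

$$
c_t=\Phi_{i,t}(\bar z_{i-t-1},\dots,\bar z_i)\quad\text{whenever }t+2\le i\le T .\tag{13}
$$

It is semialgebraic by the Tarski–Seidenberg theorem. Letting $\beta\to1$ in (12) shows that its closure contains $\mathcal V$. A semialgebraic set has the same dimension as its closure [18, Section 2.8], so $\mathcal Z$ has nonempty interior.

*Counting the stored information.* Let $\mathbb F\subset\mathbb R$ be a countable field over which all $\Phi_{i,t}$ are defined. Choose $c\in\mathcal Z$ with coordinates algebraically independent over $\mathbb F$, and vectors $\bar z_i$ satisfying (13). By quantifier elimination, the value of a semialgebraic function defined over $\mathbb F$ is algebraic over the field generated by $\mathbb F$ and its arguments. Hence $c_0,\dots,c_{2^j-2}$ are algebraic over the field generated by any $2^j$ consecutive vectors among $\bar z_1,\dots,\bar z_T$.

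Let $m_j$ be the largest transcendence degree over $\mathbb F$ of such a block. Clearly $m_0\le n_c$. The two halves of a block of length $2^{j+1}$ determine the same $2^j-1$ independent numbers. Therefore

$$
m_{j+1}\le(2^j-1)+2\big(m_j-(2^j-1)\big)=2m_j-(2^j-1).
$$

Dividing by $2^{j+1}$ and summing gives $2^{-j}m_j<n_c+1-j/2$. For $j=2n_c+2$ this says $m_j<0$, a contradiction. ∎

**Remark 3.** The count resembles the lower bound for priority encoding [19]. It does not use that the agents run the same maps. The obstruction therefore remains when they know the ring and their positions on it.

## 4 Examples

### 4.1 Homogeneous MAS

Take the triple integrator $(C,A,B)$ of [3], for which $n_0=1$. Let $S$ be the rotation by one radian, $E=-B\,(1\ \ 0)$ and $G=0$. Then $\Pi=0$, $\Gamma=(1\ \ 0)$, and Assumption 2 holds.

**Case I: three agents.** Let $\delta_i(k)=a\cos(k+2\pi i/3)$ for $i=1,2,3$. By (10), $\rho_\Sigma=a$ and $\rho^*=a\sqrt3/2$. The third harmonic $c(k)=\frac a6\cos3k$ of [10] attains $\rho^*$.

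For $1<a<2/\sqrt3$, no agent can cancel its own disturbance. No protocol whose steady-state inputs contain only the disturbance frequency achieves (4). Protocol (6) with $\Lambda=\{e^{\pm\mathrm i},e^{\pm3\mathrm i}\}$ achieves it globally on every strongly connected graph.

**Case II: any number of agents.** By Theorems 1 and 3, order $\nu$ suffices whenever $\max_{i,j}\|\delta_i-\delta_j\|_\infty<2\cos\frac\pi{2\nu+2}$. No frequency set of the same size guarantees a larger threshold.

| Order $\nu$ | 2 | 4 | 6 | 8 | Centralized limit |
|---|---|---|---|---|---|
| Threshold | 1.732 | 1.902 | 1.950 | 1.970 | 2 |

### 4.2 Heterogeneous MAS

For the classical choice $\Lambda=\Sigma$, Theorem 2 gives the worst-case loss $\kappa(\Sigma)=\|\sum_{\lambda\in\Sigma}\lambda^k\|_1$. For $r$ rationally independent sinusoids, equidistribution makes this the mean of $|2\sum_{s=1}^r\cos\phi_s|$ over independent uniform phases. It equals $4/\pi$ for $r=1$. By the central limit theorem, it is asymptotic to $2\sqrt{r/\pi}$. The classical internal model can thus require arbitrarily many times the actuator range that a centralized controller needs.

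## 5 Conclusion

Under Assumption 1 and on strongly connected graphs, scale-free protocols come arbitrarily close to the centralized limit for exact output synchronization with bounded inputs. For periodic disturbances they cover every case with $\rho^*<1$. For rank $r\ge1$, a relative loss $\varepsilon$ requires a linear internal model of order $\Theta(\varepsilon^{-r/2})$ in the worst case. The borderline cases $\rho_\Lambda=1$ and $\rho^*=1$ are not decided here, and no bound on the transient that is uniform in the graph is claimed.

## Appendices

### A The proof of Lemma 1

We drop the index $i$. Let $V(e)$ be the infimum of $\sum_{k\ge0}(\|e(k)\|^2+\|v(k)\|^2)$ subject to $e(k+1)=Ae(k)+Bv(k)$, $e(0)=e$ and $\|v\|_\infty\le1$. This function is convex. We first show that it is finite and polynomially bounded.

Split $A$ into a Schur stable block and a block $A_0$ of size $n$ with eigenvalues $\lambda_1,\dots,\lambda_n$ on the unit circle. The bound is clear if $n=0$. Otherwise $(A_0,B_0)$ is controllable, so the corresponding component of $e$ can be written as $e_0=\sum_{s=0}^{n-1}A_0^{-s}B_0v_s$ with $|v_s|\le C\|e\|$. Write

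$$
\prod_{j=1}^n\Big(1-\frac1T\sum_{t=1}^T(\lambda_jz)^t\Big)=1-\sum_{t=1}^{nT}\alpha_tz^t .
$$

The coefficients are real and satisfy $|\alpha_t|\le2^n/T$. The $j$-th factor vanishes at $1/\lambda_j$, so the Cayley–Hamilton theorem gives $I=\sum_t\alpha_tA_0^{-t}$.

The input $v(k)=-\sum_{t+s=k+1}\alpha_tv_s$ therefore satisfies $e_0+\sum_kA_0^{-k-1}B_0v(k)=0$. It steers $e_0$ to zero within $n(T+1)$ steps, and it is admissible for some $T=O(1+\|e\|)$. Its cost is polynomially bounded in $\|e\|$.

By convexity, the Lipschitz constant of $V$ on a ball about zero is then polynomially bounded in the radius. Let $g(e)$ be the unique minimizer in Bellman's equation

$$
V(e)=\|e\|^2+\min_{|v|\le1}\big(\|v\|^2+V(Ae+Bv)\big).
$$

It is continuous and $g(0)=0$. A sequence as in the lemma grows at most polynomially. Hence $V(e(k+1))\le V(e(k))-\|e(k)\|^2+\epsilon(k)$ with $\epsilon$ summable, and $e(k)\to0$. ∎

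### B The proof of Lemma 2

Let $\pi>0$ satisfy $\pi^{\mathsf T}D=\pi^{\mathsf T}$, and weight the inner products on stacked vectors by $\pi_i$. Put $H=\operatorname{diag}(H_i)$ and

$$
V(p)=\sum_i\pi_i\big(\psi_i(p_i)-\langle p_i,w_i^\circ\rangle\big).
$$

Then $\nabla V=Q(p)-w^\circ$, $0<\nabla^2V\le I$, and $V$ has compact sublevel sets. Since $\bar L(Hw^\circ+f)=0$, relation (7) reads

$$
p(k+1)=p(k)+s(p(k))+\epsilon(k),\qquad s=-H^*\bar LH\nabla V,\qquad\epsilon\simeq0 .
$$

For any stacked vector $a$, put $\vartheta=Ha$. Since $\|H\|\le1$,

$$
-\langle a,H^*\bar L\vartheta\rangle+\tfrac12\|H^*\bar L\vartheta\|^2
\le\tfrac12\big(\|D\vartheta\|^2-\|\vartheta\|^2\big)
=-\tfrac14\sum_{i,j,l}\pi_id_{ij}d_{il}\|\vartheta_j-\vartheta_l\|^2 .\tag{14}
$$

The graph is strongly connected and $d_{ii}>0$. So the right side vanishes exactly when all $\vartheta_i$ coincide. This is equivalent to $\vartheta\perp\operatorname{im}\bar L$, because $\operatorname{im}\bar L=\{\xi:\sum_i\pi_i\xi_i=0\}$. In turn it is equivalent to $a\perp\mathcal M$, where $\mathcal M=\operatorname{im}(H^*\bar L)$.

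Let $a_{\mathcal M}$ be the orthogonal projection of $a$ onto $\mathcal M$. It follows that the right side of (14) is at most $-c\|a_{\mathcal M}\|^2$, and that $\|H^*\bar LHa\|\le C\|a_{\mathcal M}\|$, for some $c,C>0$.

Put $\bar p(k)=p(k)+\sum_{t\ge k}\epsilon(t)$. Since $s$ is Lipschitz with values in $\mathcal M$,

$$
\bar p(k+1)=\bar p(k)+s(\bar p(k))+\epsilon'(k),\qquad\epsilon'(k)\in\mathcal M,\quad\epsilon'\simeq0 .
$$

Let $a(k)=\nabla V(\bar p(k))$. The Hessian bound, (14) and Young's inequality give

$$
V(\bar p(k+1))\le V(\bar p(k))-\tfrac c2\|a_{\mathcal M}(k)\|^2+C'\|\epsilon'(k)\|^2 .\tag{15}
$$

Thus $\bar p$ remains in a compact convex sublevel set of $V$ within $\bar p(0)+\mathcal M$. On this set $\nabla^2V\ge mI$ for some $m>0$. If $p^*$ minimizes $V$ on $\bar p(0)+\mathcal M$, then

$$
\tfrac m2\|\bar p-p^*\|^2\le V(\bar p)-V(p^*)\le\tfrac1{2m}\|a_{\mathcal M}\|^2 .
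$$

With (15), this yields $\bar p(k)\simeq p^*$, and hence $p(k)\simeq p^*$. Finally $\nabla V(p^*)\perp\mathcal M$, so $H_i(Q_i(p_i^*)-w_i^\circ)$ is independent of $i$. ∎

### C The proof of Lemma 3

Let $\operatorname{LIM}$ be a Banach limit, that is, a positive shift-invariant linear extension of the limit to bounded sequences. It agrees with the time average on trigonometric polynomials, and hence on their uniform limits, such as $|K|$. Define, entrywise,

$$
(\mathcal Fv)(k)=\operatorname{LIM}_t\,K(t)v(k+t)=\sum_{\lambda\in\Lambda}\hat K(\lambda)\lambda^{-k}\operatorname{LIM}_t\,\lambda^tv(t).
$$

Part 1 follows directly. The map $\mathcal F$ commutes with the shift and with constant matrices, and it fixes $\mathcal T_\Sigma$.

For part 2, stack all agents and exosystems into one system with state $Z=(x,\omega)$, input $u$ and output $(y_i-y_N)_{i<N}$. Let $\mathcal N$ be its unobservable subspace. Let $\mathcal X=\{Z:\omega=0\}$, an invariant subspace containing the input directions.

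The class $\bar Z(k)$ of $Z(k)$ modulo $\mathcal N$ is a fixed linear function of finitely many consecutive inputs and outputs. It is therefore bounded. So $\mathcal F\bar Z$ is a trajectory of the quotient system, with input $\mathcal Fu$ and zero output.

It remains to check that this trajectory is compatible with the original disturbances. Modulo $\mathcal N+\mathcal X$, the sequence $Z$ is bounded and solves an autonomous equation with eigenvalues in $\Sigma$. It thus lies in $\mathcal T_\Sigma$ and is fixed by $\mathcal F$. Consequently $(\mathcal F\bar Z)(0)$ is the class of $Z(0)+X$ for some $X\in\mathcal X$. This initial state has the same $\omega(0)$, and from it the input $\mathcal Fu$ gives identical outputs. ∎

### D The proof of Lemma 5

Put $n=\nu+1$, which is odd and at least $3$. A planar set of diameter $2$ is contained in a convex body of constant width $2$ [20]. Write the support function of this body as $1+f(\phi)$. Then $f(\phi+\pi)=-f(\phi)$ and

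$$
|\langle a_i,(\cos\phi,\sin\phi)\rangle-f(\phi)|\le1 .\tag{16}
$$

Convexity gives $q:=f+f''\ge-1$ in the sense of distributions. Since $q(\phi+\pi)=-q(\phi)$, we obtain $|q|\le1$.

Let $W(t)=(\frac12-\frac t\pi)\sin t$. It satisfies $W(0)=W(\pi)=0$, $W'(0)=W'(\pi)=\frac12$ and $W''+W=-\frac2\pi\cos t$. Two integrations by parts give

$$
f(\phi)=\int_0^\pi W(t)q(\phi+t)\,dt+\frac2\pi\int_0^\pi f(\phi+t)\cos t\,dt .\tag{17}
$$

The last term is the first harmonic of $f$.

With $x=\cos t$, we have $\pi W=\sqrt{1-x^2}\arcsin x=xF(x^2)$, where

$$
F(y)=(1-y)\sum_{j\ge0}\frac{4^j(j!)^2}{(2j+1)!}\,y^j .
$$

The coefficients in the sum decrease strictly. Hence every derivative of $F$ of positive order is negative on $[0,1)$.

Let $F_0$ be the polynomial of degree less than $\nu/2$ that interpolates $F$ at the squares of the $\nu/2$ positive zeros of the Chebyshev polynomial of degree $n$. The function $W_0(t)=xF_0(x^2)/\pi$ has only the harmonics $1,3,\dots,\nu-1$. By the interpolation remainder formula, the sign of $W-W_0$ on $(0,\pi)$ is $q_0(t)=-\operatorname{sgn}\cos nt$. The harmonics of $q_0$ are odd multiples of $n$, so $\int_0^\pi W_0q_0\,dt=0$. Thus

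$$
\int_0^\pi|W-W_0|\,dt=\int_0^\pi Wq_0\,dt .
$$

To evaluate this, let $f_0(\phi)=\sec\frac\pi{2n}\cos\phi-1$ for $|\phi|\le\frac\pi{2n}$, and extend it by $f_0(\phi+\pi/n)=-f_0(\phi)$. This function is continuously differentiable, has no first harmonic, and satisfies $f_0+f_0''=q_0$. Formula (17) for $f_0$ at $\phi=0$ gives

$$
\int_0^\pi Wq_0\,dt=\sec\frac\pi{2n}-1 .
$$

Define $c$ by replacing $W$ with $W_0$ on the right of (17). Both $W_0$ and $q$ change sign under a shift by $\pi$, so the first integral is half a convolution over the full circle. Hence $c$ has only the harmonics $1,3,\dots,\nu-1$, and $|f-c|\le\sec\frac\pi{2n}-1$. Together with (16), this proves the lemma. ∎
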